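\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=0.9in,right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\conv}{\operatorname{conv}}

\title{\bfseries Online Learning for Additive Loss Spaces without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

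\begin{abstract}
In prediction with expert advice, the minimax regret of a Minkowski sum of centrally symmetric loss spaces is at most a constant times the sum of the regrets of its parts. We ask what replaces this rule when the parts are not symmetric. The rule itself fails by a polynomial factor, already for nonnegative sparse losses plus nonnegative noise. The quantity that governs the sum is the \emph{conditional regret} of each part: the minimax regret when the contribution of the other parts is announced before every round. Suppose that a sum of $m$ arbitrary loss spaces lies in $[-1,1]^N$ and has rank $d$. We prove that, at every horizon, its regret $R$ and the conditional regrets $R_1,\dots,R_m$ satisfy
\[
\max_k\sqrt{R_k}\;\le\;\sqrt R\;\le\;\sqrt{R_1}+\dots+\sqrt{R_m}+3m\sqrt d .
\]
The square roots and their leading constant are optimal. An additive term of order $d$ in the regret is also necessary, even for two parts and even if any constant factor is allowed.
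\end{abstract}

\section{Introduction}

A learner who follows the advice of $N$ experts for $T$ rounds can guarantee regret $O(\sqrt{T\ln N})$ against all bounded losses \citep{CBL}. She can do better if she knows that the loss vectors come from a structured set, such as a low-dimensional subspace \citep{HKLM} or the set of sparse vectors \citep{KP}. Write $R_T(\cL)$ for the best regret that can be guaranteed on a loss space $\cL$.

\citet{BGS} studied losses that are sums of structured components, for instance a sparse vector plus noise. They enclose each component in a centrally symmetric convex set, add the regularizers of these sets, and obtain a regret bound for the Minkowski sum $\cL_1+\cL_2$.

Their components, however, are subsets of $[0,1]^N$, and are not symmetric. Symmetrizing can be expensive. For long horizons, nonnegative $1$-sparse losses have regret of order $\sqrt{T\ln N/N}$, while their symmetric hull has regret of order $\sqrt T$ \citep{KP}. Nor can one simply add the true regrets of the parts. The spaces $\{l\in[0,1]^N:l_1=0\}$ and $\{l\in[0,1]^N:l_2=0\}$ both have regret zero, yet their sum contains the whole cube. This leaves a basic question: \emph{without symmetry, which property of the parts determines the regret of an additive loss space?}

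\paragraph{Our Results and Techniques:}
We first show that the failure above is not limited to spaces with a privileged expert. For the noisy sparse space of \citet{BGS}, the regret of the sum can exceed the sum of the regrets by a factor of order $N^{1/8}$ (Theorem~\ref{thm:fail}). The noise need not fluctuate for this to happen. It gives a few experts a steady advantage, which draws the learner towards them and exposes her to the sparse losses.

This suggests measuring each part in a game where the other parts are present but predictable. The \emph{conditional regret} $R_T(\cL_1\mid\cL_2)$ is the minimax regret when, in every round, a vector of $\conv(\cL_2)$ is announced before the learner moves and a vector of $\cL_1$ is added afterwards. It never exceeds $R_T(\cL_1+\cL_2)$. Our main result, Theorem~\ref{thm:main}, is a converse for arbitrary bounded loss spaces and any number of parts. For two parts whose sum lies in $[-1,1]^N$ and has rank $d$, it implies
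\[
R_T(\cL_1+\cL_2)+d\;=\;\Theta\bigl(R_T(\cL_1\mid\cL_2)+R_T(\cL_2\mid\cL_1)+d\bigr)
\]
with universal constants. More precisely, the square root of the regret is subadditive in the conditional regrets, with leading constant one. When the conditional regrets are bounded by multiples of $\sqrt T$, those multiples simply add. Section~\ref{sec:lb} shows that the square-root law and the linear dependence on $d$ are both optimal.

The proof writes each move of the adversary as its mean plus one fluctuation for each part. Sharing the mean among the parts produces conditional games in which the fluctuations are too large. We show that multiplying the fluctuations by $\lambda$ multiplies the regret by at most about $\lambda^2$. For diffusions this is Brownian scaling. In discrete time we obtain it by smoothing the value function with a single noise vector, whose cost is paid once and does not grow with $T$.

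\paragraph{Related work.}
The closest result is the additive theorem of \citet{BGS}; our Lemma~\ref{lem:split} is a dual form of their idea of adding regularizers. For symmetric spaces, subadditivity up to a constant also follows from sequential Rademacher complexity \citep{RST}, and mirror descent is nearly optimal \citep{SST}. These methods do not see the gains from asymmetry. Such gains are known for particular spaces: nonnegative sparse losses \citep{NKW,KP}, and curved problems with logarithmic regret \citep{TW,HLGS}. We know of no earlier composition theorem that preserves them. The composition rules of \citet{Cut} and \citet{FKS} decompose the comparator or the decision set, rather than the loss space.

The conditional game is a minimax version of learning with predictable sequences \citep{RS}. We analyze it through the duality of \citet{AABR}. Our smoothing noise is the $K$-norm noise of \citet{HT}; noise from differential privacy was used in regret analysis by \citet{AJLMT}. Lemma~\ref{lem:step} is in the spirit of \citet{PST}, who show that independent noise can turn a comparison of variances into stochastic dominance.

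\section{Notation and Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\Delta_N$ for the probability simplex, $e_i$ for the standard basis vectors, $\one_S$ for the indicator vector of $S\subseteq[N]$, and $\one=\one_{[N]}$. A \emph{loss space} is any nonempty bounded subset of $\R^N$. Its \emph{rank} is the dimension of its linear span. Sums of sets are Minkowski sums. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal.

\subsection{Atomic Norms and Smoothing Cost}

Let $\cA(\cL)=\conv(\cL\cup-\cL)$. This set induces the atomic norm $\|z\|_{\cA(\cL)}=\inf\{t>0:z\in t\cA(\cL)\}$ on the span of $\cL$. It enters our bounds only through the following quantity, which does not depend on the horizon.

\begin{definition}[Smoothing Cost]
An integrable random vector $Z\in\R^N$ with mean zero \emph{masks} $\cL$ if
\[
\Pr[Z+ta\in E]\le e^t\Pr[Z\in E]
\qquad\text{for all $t\ge0$, $a\in\cA(\cL)$ and Borel sets $E$.}
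\]
The \emph{smoothing cost} $\chi(\cL)$ is the infimum of $\E\|Z\|_\infty$ over all such $Z$.
\end{definition}

\begin{lemma}\label{lem:chi}
If $\cL\subseteq[-M,M]^N$ has rank $d$, then $\chi(\cL)\le Md$. If $\|l\|_1\le s$ for all $l\in\cL$, then $\chi(\cL)\le s\ln(eN)$. Moreover, $\chi(\cL+\cL')\le2\chi(\cL)+2\chi(\cL')$.
\end{lemma}

\subsection{Problem setup}

Let $\cK$ and $\cB$ be loss spaces. Round $t$ of the game $(\cK\mid\cB)$ has three steps.
\begin{enumerate}
\item The adversary announces $b_t\in\conv(\cB)$.
\item The learner chooses $p_t\in\Delta_N$.
\item The adversary reveals $a_t\in\cK$, and the learner pays $p_t\cdot l_t$, where $l_t=a_t+b_t$.
\end{enumerate}
The regret after $T$ rounds is $\sum_{t}p_t\cdot l_t-\min_i\sum_{t}l_t(i)$.

\begin{definition}[Conditional Regret]
$R_T(\cK\mid\cB)$ is the infimum, over the learner's strategies, of the worst-case regret in $T$ rounds of $(\cK\mid\cB)$. The usual minimax regret is $R_T(\cL)=R_T(\cL\mid\{0\})$.
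\end{definition}

In the game defining $R_T(\cL_1+\cL_2)$, the learner sees only the total loss vector. Internal randomization does not change these values, since a randomized strategy can be replaced by its mean.

\subsection{Value Functions}

Let $f(z)=-\min_i z_i$. This function is convex and positively homogeneous. A \emph{move} of the game $(\cK\mid\cB)$ is a pair
\[
(\mu,\xi)=(\E a+b,\ a-\E a),
\]
where $b\in\conv(\cB)$ and $a$ is a finitely supported random element of $\cK$. Both $\mu$ and $\mu+\xi$ lie in $\conv(\cK+\cB)$, so
\begin{equation}\label{eq:size}
\E\xi=0,\qquad \mu\in\cA(\cK+\cB),\qquad \xi\in2\cA(\cK+\cB).
\end{equation}
For $\lambda\ge1$, define the \emph{amplified value functions} by
\begin{equation}\label{eq:value}
V^\lambda_0=f,\qquad
V^\lambda_n(z)=\sup_{\text{moves }(\mu,\xi)}
\Bigl\{\E V^\lambda_{n-1}(z+\mu+\lambda\xi)-f(\mu)\Bigr\},
\end{equation}
and write $V_n=V_n^1$. The next lemma collects standard properties.

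\begin{lemma}\label{lem:basic}
The following hold for every $n\ge0$.
\begin{enumerate}
\item[(a)] $V_n^\lambda$ is convex, and $V_n^\lambda(z+y)\le V_n^\lambda(z)+f(y)\le V_n^\lambda(z)+\|y\|_\infty$.
\item[(b)] $R_n(\cK\mid\cB)=V_n(0)$.
\item[(c)] $0\le R_n(\cK\mid\cB)\le R_{n+1}(\cK\mid\cB)$.
\item[(d)] $R_n(\conv(\cL))=R_n(\cL)$, and $R_n(\cK\mid\cB)\le R_n(\cK+\cB)$.
\item[(e)] If $\cK$ lies in a centrally symmetric convex loss space $\cA$, then $R_n(\cK\mid\cB)\le2R_n(\cA)$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:chi} and~\ref{lem:basic} are proved in Appendix~\ref{app:prelim}.

\section{Failure of Additivity for Structured Losses}\label{sec:fail}

The unconditional regrets of the parts do not control the regret of the sum, even when all experts are treated alike. Consider the following spaces.
\begin{enumerate}
\item Sparse losses: $\cS=\{l\in[0,1]^N:\|l\|_0\le1\}$.
\item Euclidean noise: $\cN=\{l\in[0,1]^N:\|l\|_2^2\le N^{-1/2}\}$.
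\item Entrywise noise: $\cC=[0,N^{-1/2}]^N$.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
\textbf{Loss Space}&\textbf{Minimax Regret}\\
\hline
Each of $\cS$, $\cN$, $\cC$&$O(N^{-1/2}\sqrt{T\ln N})$\\
\hline
$\cS+\cN$&$\Theta(N^{-3/8}\sqrt{T\ln N})$\\
\hline
$\cS+\cC$&$\Theta(N^{-1/4}\sqrt{T\ln N})$\\
\hline
\end{tabular}
\caption{Regret of Nonnegative Loss Spaces and of Their Sums}\label{tab:fail}
\end{table}

\begin{theorem}\label{thm:fail}
Let $N\ge4$ and $T\ge N\ln N$. The bounds in Table~\ref{tab:fail} hold. Moreover, any loss spaces $\cL_1,\dots,\cL_m$ that are invariant under all permutations of the experts satisfy
\[
R_T(\cL_1+\dots+\cL_m)\le O\bigl((N\ln N)^{1/4}\bigr)\sum_kR_T(\cL_k).
\]
\end{theorem}

Thus, for permutation-invariant spaces and long horizons, the worst violation of additivity has order $N^{1/4}$, up to a factor $(\ln N)^{1/4}$. The proof is given in Appendix~\ref{app:fail}.

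\section{Conditional Regret and Additive Loss Spaces}

We now show that conditioning restores a composition rule. Throughout this section, $\cL_1,\dots,\cL_m$ are arbitrary loss spaces, $m\ge2$, and
\[
\cL=\sum_k\cL_k,\qquad \cL_{-k}=\sum_{j\ne k}\cL_j,\qquad \chi=\chi(\cL).
\]

\begin{theorem}[Main Result]\label{thm:main}
For each $k\in[m]$, let $\phi_k$ be a concave nondecreasing function on $[0,T]$ such that $R_n(\cL_k\mid\cL_{-k})\le\phi_k(n)$ for $n=0,\dots,T$. Then, for all positive weights $\theta_1,\dots,\theta_m$ that sum to one,
\[
R_T(\cL)\;\le\;\sum_{k=1}^m\frac1{\theta_k}
\Bigl(\sqrt{\phi_k(\theta_k^2T)}+3\sqrt\chi\Bigr)^2 .
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. By Lemma~\ref{lem:basic}(c), we may take $\phi_k$ to be the constant $R_T(\cL_k\mid\cL_{-k})$. Since $\inf_\theta\sum_kc_k^2/\theta_k=(\sum_kc_k)^2$ for nonnegative $c_k$, this gives the upper bound in the next corollary. The lower bound is Lemma~\ref{lem:basic}(d).

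\begin{corollary}[Square-Root Law]\label{cor:sqrt}
For every horizon $T$,
\[
\max_k\sqrt{R_T(\cL_k\mid\cL_{-k})}
\;\le\;\sqrt{R_T(\cL)}\;\le\;
\sum_{k=1}^m\sqrt{R_T(\cL_k\mid\cL_{-k})}+3m\sqrt\chi .
\]
In particular, for two parts,
\begin{equation}\label{eq:two}
R_T(\cL_1+\cL_2)\le3R_T(\cL_1\mid\cL_2)+3R_T(\cL_2\mid\cL_1)+108\chi .
\end{equation}
\end{corollary}

\begin{remark}
If $\cL\subseteq[-1,1]^N$ has rank $d$, then $\chi\le d$, whatever the number of experts. Theorem~\ref{thm:tight} shows that the leading term of the square-root law cannot be improved. Theorem~\ref{thm:additive} shows that the last term of \eqref{eq:two} cannot be replaced by $o(d)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We use three lemmas. The first divides the game on $\cL$ into amplified conditional games. Let $U_n$ be the value functions of $(\cL\mid\{0\})$, and let $V^\lambda_{k,n}$ be the amplified value functions of $(\cL_k\mid\cL_{-k})$.

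\begin{lemma}[Splitting]\label{lem:split}
For all $n\ge0$ and $z_1,\dots,z_m\in\R^N$,
\[
U_n\Bigl(\sum_k\theta_kz_k\Bigr)\le\sum_k\theta_kV^{1/\theta_k}_{k,n}(z_k).
\]
\end{lemma}

\begin{proof}
For $n=0$ this is the convexity of $f$. For the inductive step, let $l$ be a finitely supported random element of $\cL$. Fix a decomposition of each point of its support, so that $l=\sum_ka_k$ with $a_k\in\cL_k$. The $a_k$ may be dependent. Put $\mu=\E l$ and $\xi_k=a_k-\E a_k$.

Since $\sum_{j\ne k}\E a_j\in\conv(\cL_{-k})$, the pair $(\mu,\xi_k)$ is a move of $(\cL_k\mid\cL_{-k})$. Also,
\[
\sum_k\theta_kz_k+l=\sum_k\theta_k\bigl(z_k+\mu+\xi_k/\theta_k\bigr).
\]
The induction hypothesis and \eqref{eq:value} therefore give
\begin{align*}
\E U_{n-1}\Bigl(\sum_k\theta_kz_k+l\Bigr)-f(\mu)
&\le\sum_k\theta_k\Bigl[\E V^{1/\theta_k}_{k,n-1}(z_k+\mu+\xi_k/\theta_k)-f(\mu)\Bigr]\\
&\le\sum_k\theta_kV^{1/\theta_k}_{k,n}(z_k).
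\end{align*}
Take the supremum over $l$.
\end{proof}

The second lemma compares a rescaled amplified move with an ordinary move that is played only occasionally. It applies to convex functions whose Hessian varies slowly.

\begin{lemma}[One-Round Comparison]\label{lem:step}
Let $\epsilon>0$, $\lambda\ge1$ and $\kappa=e^\epsilon\lambda^2$. Let $W:\R^N\to\R$ be convex and twice continuously differentiable, and suppose that
\begin{equation}\label{eq:stable}
\nabla^2W(z+y)\preceq e^\epsilon\,\nabla^2W(z)
\qquad\text{for all $z\in\R^N$ and $y\in3\cA(\cK+\cB)$.}
\end{equation}
Then, for every $z$ and every move $(\mu,\xi)$ of $(\cK\mid\cB)$,
\[
\kappa\,\E W\Bigl(z+\frac{\mu+\lambda\xi}{\kappa}\Bigr)
\le(\kappa-1)W(z)+\E W(z+\mu+\xi).
\]
\end{lemma}

\begin{proof}
Put $z_1=z+\mu/\kappa$, $z_2=z+\mu$ and $\beta=\lambda/\kappa\in(0,1)$. For $t\in[0,1]$, \eqref{eq:size} shows that
\[
(z_1+t\beta\xi)-(z_2+t\xi)=-(1-1/\kappa)\mu-t(1-\beta)\xi\in3\cA(\cK+\cB).
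\]
We apply Taylor's formula at $z_1$ and at $z_2$. The linear terms vanish because $\E\xi=0$, so
\begin{align*}
\E W(z_1+\beta\xi)-W(z_1)
&=\beta^2\,\E\int_0^1(1-t)\,\xi^\top\nabla^2W(z_1+t\beta\xi)\,\xi\,dt\\
&\le\beta^2e^\epsilon\,\E\int_0^1(1-t)\,\xi^\top\nabla^2W(z_2+t\xi)\,\xi\,dt\\
&=\frac1\kappa\bigl[\E W(z_2+\xi)-W(z_2)\bigr].
\end{align*}
Multiply by $\kappa$ and add the convexity inequality $\kappa W(z_1)\le(\kappa-1)W(z)+W(z_2)$.
\end{proof}

The value functions need not satisfy \eqref{eq:stable}. However, the set of moves does not depend on the state $z$, so a random translation of the value functions preserves their dynamic programming inequality. This yields the third lemma.

\begin{lemma}[Amplification]\label{lem:amp}
Let $\phi$ be concave and nondecreasing on $[0,T]$, with $R_n(\cK\mid\cB)\le\phi(n)$ for $n=0,\dots,T$. Then, for every $\lambda\ge1$,
\[
V_T^\lambda(0)\le\lambda^2\Bigl(\sqrt{\phi(T/\lambda^2)}+3\sqrt{\chi(\cK+\cB)}\Bigr)^2 .
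\]
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1]$ and $\delta>0$, and put $\kappa=e^\epsilon\lambda^2$. Let $Z$ mask $\cK+\cB$, and let $G$ be an independent standard Gaussian vector. Define
\[
Y=\frac3\epsilon Z+\delta G,\qquad W_j(z)=\E V_j(z+Y).
\]

We first check \eqref{eq:stable}. By Lemma~\ref{lem:basic}(a), $V_j$ is convex and Lipschitz. Hence $\widetilde V_j(z)=\E V_j(z+\delta G)$ is smooth and convex, with bounded first and second derivatives. So $W_j$ is convex and twice continuously differentiable, and
\[
\nabla^2W_j(z+y)=\E\,\nabla^2\widetilde V_j\Bigl(z+\frac3\epsilon\bigl(Z+\epsilon y/3\bigr)\Bigr).
\]
If $y/3\in\cA(\cK+\cB)$, the law of $Z+\epsilon y/3$ is at most $e^\epsilon$ times the law of $Z$. The integrand is positive semidefinite, so $W_j$ satisfies \eqref{eq:stable}.

For a fixed move $(\mu,\xi)$, apply \eqref{eq:value} at the point $z+Y$ and average over $Y$. This gives
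\[
\E W_j(z+\mu+\xi)-f(\mu)\le W_{j+1}(z).
\]
Combining it with Lemma~\ref{lem:step}, we obtain
\begin{equation}\label{eq:lazy}
\kappa\,\E W_j\Bigl(z+\frac{\mu+\lambda\xi}\kappa\Bigr)-f(\mu)
\le(\kappa-1)W_j(z)+W_{j+1}(z).
\end{equation}

Let $\tau_n$ be an independent binomial variable with parameters $n$ and $1/\kappa$. We claim that
\begin{equation}\label{eq:claim}
V_n^\lambda(\kappa z)\le\kappa\,\E W_{\tau_n}(z)\qquad\text{for all $n$ and $z$.}
\end{equation}
For $n=0$, Jensen's inequality and $\E Y=0$ give $f(\kappa z)=\kappa f(z)\le\kappa W_0(z)$. If the claim holds for $n-1$, then by \eqref{eq:lazy} every move satisfies
\begin{align*}
\E V_{n-1}^\lambda(\kappa z+\mu+\lambda\xi)-f(\mu)
&\le\kappa\,\E W_{\tau_{n-1}}\Bigl(z+\frac{\mu+\lambda\xi}\kappa\Bigr)-f(\mu)\\
&\le(\kappa-1)\,\E W_{\tau_{n-1}}(z)+\E W_{\tau_{n-1}+1}(z)
=\kappa\,\E W_{\tau_n}(z).
\end{align*}
This proves \eqref{eq:claim}.

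By Lemma~\ref{lem:basic}(a,b), $W_j(0)\le\phi(j)+\E\|Y\|_\infty$ for $j\le T$. By concavity and monotonicity, $\E\phi(\tau_T)\le\phi(T/\kappa)\le r$, where $r=\phi(T/\lambda^2)$. Now use \eqref{eq:claim} with $z=0$, let $\delta\to0$, and take the infimum over $Z$. Writing $\chi=\chi(\cK+\cB)$ and using $e^\epsilon\le1+2\epsilon$, we get
\[
\frac{V_T^\lambda(0)}{\lambda^2}
\le e^\epsilon\Bigl(r+\frac{3\chi}\epsilon\Bigr)
\le r+2\epsilon r+\frac{3\chi}\epsilon+6\chi .
\]
If $\chi=0$, let $\epsilon\to0$. If $r\ge\chi>0$, the choice $\epsilon=\sqrt{\chi/r}$ gives $r+5\sqrt{r\chi}+6\chi$. If $r<\chi$, the choice $\epsilon=1$ gives at most $r+2\sqrt{r\chi}+9\chi$. In each case the bound is at most $(\sqrt r+3\sqrt\chi)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:split} with all $z_k=0$ gives $R_T(\cL)\le\sum_k\theta_kV_{k,T}^{1/\theta_k}(0)$. Bound the $k$th term by Lemma~\ref{lem:amp}, with $\cK=\cL_k$, $\cB=\cL_{-k}$ and $\lambda=1/\theta_k$.
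\end{proof}

\subsection{Applications of Theorem~\ref{thm:main}}

The $k$th conditional game in Theorem~\ref{thm:main} lasts only $\theta_k^2T$ rounds. For rates of order $\sqrt T$, this cancels the factor $1/\theta_k$.

\begin{corollary}[Rates of Order $\sqrt T$ Add]\label{cor:add}
If $R_n(\cL_k\mid\cL_{-k})\le\rho_k\sqrt n$ for all $k$ and all $n\le T$, then
\[
\sqrt{R_T(\cL)}\le\Bigl((\rho_1+\dots+\rho_m)\sqrt T\Bigr)^{1/2}+3m\sqrt\chi .
\]
\end{corollary}

\begin{proof}
With $\theta_k=1/m$, Theorem~\ref{thm:main} gives $R_T(\cL)\le\sum_k\bigl((\rho_k\sqrt T)^{1/2}+3\sqrt{m\chi}\bigr)^2$. Apply the triangle inequality in $\R^m$.
\end{proof}

Together with Lemma~\ref{lem:basic}(e), this recovers the regret bound of \citet{BGS}, up to a constant factor and lower-order terms. Symmetrizing a part is thus one way to bound its conditional regret. The next corollary symmetrizes only the part that is already symmetric, and so obtains bounds on both sides.

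\begin{corollary}[Low Rank plus Sparse]
Let $\cL_1$ be the intersection of $[-1,1]^N$ with any $d$-dimensional subspace. Let $\cL_2\subseteq[0,1]^N$ be any set of $s$-sparse vectors that contains $0$. Put $Q=R_T(\cL_1)+R_T(\cL_2\mid\cL_1)$. Then
\[
Q/2\le R_T(\cL_1+\cL_2)\le6Q+216\bigl(d+s\ln(eN)\bigr).
\]
\end{corollary}

\begin{proof}
The lower bound follows from $\cL_1\subseteq\cL_1+\cL_2$ and Lemma~\ref{lem:basic}(d). For the upper bound, combine \eqref{eq:two} with Lemmas~\ref{lem:chi} and~\ref{lem:basic}(e).
\end{proof}

Finally, a convex space is the sum of $m$ equal parts. Corollary~\ref{cor:sqrt} then says that hints which shrink the learner's uncertainty by a factor $m$ reduce her regret by a factor of at most about $m^2$, whatever the loss space.

\begin{corollary}[Limit on the Value of Hints]
For every convex loss space $\cL$ and every integer $m\ge2$,
\[
\sqrt{R_T\bigl(\tfrac1m\cL\bigm|\tfrac{m-1}m\cL\bigr)}
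\ge\frac1m\sqrt{R_T(\cL)}-3\sqrt{\chi(\cL)} .
\]
\end{corollary}

\section{Lower Bounds}\label{sec:lb}

We give two lower bounds, one for each term of the square-root law. Both are proved in Appendix~\ref{app:lb}. The first shows that the law is asymptotically an equality, for any prescribed proportions between the parts.

\begin{theorem}[Optimality of the Square-Root Law]\label{thm:tight}
Fix positive numbers $\alpha_1,\dots,\alpha_m$ that sum to one. For every $T\ge2$ there are loss spaces $\cL_1,\dots,\cL_m$, whose sum $\cL$ has rank two and $\chi(\cL)\le3$, such that as $T\to\infty$,
\[
R_T(\cL)\ge\bigl(\tfrac12-o(1)\bigr)\ln T,
\qquad
R_T(\cL_k\mid\cL_{-k})\le\bigl(\tfrac12\alpha_k^2+o(1)\bigr)\ln T .
\]
\end{theorem}

Taking $\alpha_k=1/m$ shows that the regret of the sum can be asymptotically $m$ times the sum of the conditional regrets. Hence the growth assumption in Corollary~\ref{cor:add} is needed.

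The second bound shows that the additive term is needed too, and that a larger multiplicative constant cannot replace it.

\begin{theorem}[Necessity of the Additive Term]\label{thm:additive}
For every $C>0$ there is a $c>0$ with the following property. For all sufficiently large $d$, there are $N$, $T$ and loss spaces $\cL_1,\cL_2\subseteq\{0,1\}^N$, whose sum has rank at most $d$, such that
\[
R_T(\cL_1+\cL_2)\ge C\bigl(R_T(\cL_1\mid\cL_2)+R_T(\cL_2\mid\cL_1)\bigr)+cd .
\]
\end{theorem}

\section{Conclusion}

Without symmetry, the regrets of two loss spaces say little about the regret of their sum. Their conditional regrets determine it, up to a universal factor and an additive term that is linear in the rank. The parts therefore interact mainly through the predictable advantages that they give to the experts.

Our results concern minimax values, and the strategies obtained from value functions need not be efficient. It is open whether efficient learners for the conditional games can be combined efficiently. We also do not know the best dependence of the additive term on $m$, or on $N$ for dense spaces of full rank. Finally, Theorem~\ref{thm:fail} leaves a gap of $(\ln N)^{1/4}$.

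\appendix

\section{Proofs of Lemmas~\ref{lem:chi} and~\ref{lem:basic}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
On the span of $\cL$, let $Z$ have density proportional to $\exp(-\|z\|_{\cA(\cL)})$. It is symmetric, and it masks $\cL$ by the triangle inequality. Its atomic norm has a Gamma distribution with mean $d$, and $\|Z\|_\infty\le M\|Z\|_{\cA(\cL)}$.

For the second bound, use the density proportional to $\exp(-\|z\|_1/s)$ on $\R^N$. The variables $|Z_i|$ are independent exponentials with mean $s$, so $\E\|Z\|_\infty=s\sum_{i\le N}1/i\le s\ln(eN)$.

Finally, $\cA(\cL+\cL')\subseteq\cA(\cL)+\cA(\cL')$. If independent vectors $Z$ and $Z'$ mask $\cL$ and $\cL'$, then $2Z+2Z'$ masks $\cL+\cL'$, because each of the two shifts costs a factor $e^{t/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Both properties hold for $f$. They are preserved by translations, expectations, suprema and the addition of constants. The functions are finite because the loss spaces are bounded.

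(b) Suppose that the cumulative loss vector is $z$ and that $n$ rounds remain. Let $H_n(z)$ be the minimax value of the learner's remaining loss plus $f$ of the final cumulative loss. Backward induction gives $H_0=f$ and
\[
H_n(z)=\sup_{b\in\conv(\cB)}\ \min_{p\in\Delta_N}\ \sup_{a\in\cK}
\bigl\{p\cdot(a+b)+H_{n-1}(z+a+b)\bigr\}.
\]
Replace $a$ by a finitely supported distribution. The expression is affine in this distribution and in $p$, and $\Delta_N$ is compact, so the minimax theorem exchanges the last two operations. Since $\min_pp\cdot\mu=-f(\mu)$, we obtain $H_n=V_n$.

(c) Consider the convex cone of vectors $z=t\mu$ with $t\ge0$ and $\mu\in\conv(\cK+\cB)$. Each such $\mu$ is the mean of a move, so Jensen's inequality gives $V_1(z)\ge f((t+1)\mu)-f(\mu)=V_0(z)$. The cone is closed under adding $\mu'+\xi'$ for any move $(\mu',\xi')$. By induction, $V_{n+1}\ge V_n$ on the cone. Evaluate at $z=0$.

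(d) A finitely supported random element of $\conv(\cL)$ is the conditional mean of a finitely supported random element of $\cL$. By convexity of the value functions, the suprema in \eqref{eq:value} are therefore the same for $\cL$ and $\conv(\cL)$. For the inequality, the learner ignores the announcements and plays a strategy for $\conv(\cK+\cB)$.

(e) Let $U_n$ be the value functions of $(\cA\mid\{0\})$. We show by induction that $V_n(z)\le2U_n(z/2)$; equality holds for $n=0$. For every move of $(\cK\mid\cB)$, the vector $\xi/2$ lies in $\cA$ and has mean zero. Hence, by (a),
\[
\E V_{n-1}(z+\mu+\xi)-f(\mu)\le\E V_{n-1}(z+\xi)
\le2\,\E U_{n-1}(z/2+\xi/2)\le2U_n(z/2).\qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:fail}}\label{app:fail}

We use the small-loss bound for exponential weights \citep[Section 2.4]{CBL}. If the losses lie in $[0,M]$ and the best expert is known to have total loss at most $L$, then regret $\sqrt{2LM\ln N}+M\ln N$ is achievable. As in \citet{KP}, it follows that if $\cL\subseteq[0,M]^N$ and the coordinates of each $l\in\cL$ have average at most $g$, then
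\begin{equation}\label{eq:small}
R_T(\cL)\le\sqrt{2TgM\ln N}+M\ln N .
\end{equation}
The lower bounds use the tournament argument of \citet{NKW}.

\begin{lemma}\label{lem:tour}
Let $S\subseteq[N]$ have size $r\ge2$, let $0<\delta\le1/r$, and let $T\delta\ge\ln r$. Suppose that $\conv(\cL)+\R\one$ contains $-\delta\one_S$, and contains $e_i-\delta\one_S$ for every $i\in S$. Then $R_T(\cL)\ge\frac19\sqrt{T\delta\ln r}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(d), the adversary may use $\conv(\cL)$. Adding a multiple of $\one$ to a loss vector does not change the regret. In each round, independently, play $e_i-\delta\one_S$ with probability $\delta$ for each $i\in S$, and play $-\delta\one_S$ otherwise. Every coordinate has mean zero, so the learner's expected loss is zero.

Let $J=\lfloor\log_2r\rfloor\le T$. Run a knockout tournament among $2^J$ members of $S$, with $J$ stages of $\tau=\lfloor T/J\rfloor$ rounds each. A match is won by the expert with the smaller loss during that stage, with ties broken at random. The difference $D$ of the two losses in a match satisfies
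\[
\E D^2=\sigma^2:=2\delta\tau\ge\delta T/J\ge\ln2,
\qquad \E D^4\le\sigma^2+3\sigma^4 .
\]
By H\"older's inequality, $\E|D|\ge(\E D^2)^{3/2}/(\E D^4)^{1/2}\ge\sigma/3$. The winner of a match thus has expected loss at most $-\sigma/6$ in that stage.

Given everything up to the end of a stage, its winners are equally likely to become champion, because later losses are exchangeable on $S$. So the champion's expected total loss is at most $-J\sigma/6\le-\sqrt{JT\delta}/6$. Finally, $J\ge\frac12\ln r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
For $\cS$, $\cN$ and $\cC$, apply \eqref{eq:small} with $(g,M)$ equal to $(N^{-1},1)$, $(N^{-3/4},N^{-1/4})$ and $(N^{-1/2},N^{-1/2})$, respectively. The last term of \eqref{eq:small} is absorbed because $\ln N\le\sqrt{T\ln N/N}$.

For $\cS+\cN$ put $\delta=N^{-3/4}$, and for $\cS+\cC$ put $\delta=N^{-1/2}$. The upper bounds follow from \eqref{eq:small} with $(g,M)=(2\delta,2)$. In both cases the noise space contains $\delta(\one-\one_S)$ for every $S$. Lemma~\ref{lem:tour} with $r=\lfloor1/\delta\rfloor$ gives the lower bounds.

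For the last statement, let $\bar l$ be the average coordinate of $l$, and put
\[
g_k=\sup_{l\in\cL_k}\bigl(\bar l-\min_il_i\bigr),\qquad
h_k=\sup_{l\in\cL_k}\bigl(\max_il_i-\bar l\bigr),\qquad
P=\sum_kR_T(\cL_k).
\]
Average a vector of $\cL_k$ over the permutations that fix $i$, and also over all permutations. This shows that $\conv(\cL_k)+\R\one$ contains $te_i$ for every $i$ and every $t\in(-g_k,h_k)$.

For $0<t<g_k$, playing $-te_1$ or $-te_2$ with equal probabilities gives expected regret at least $t/2$ times the mean absolute value of a $T$-step simple random walk. Hence $R_T(\cL_k)=\Omega(g_k\sqrt T)$. After rescaling, Lemma~\ref{lem:tour} with $S=[N]$ and $\delta=1/N$ gives $R_T(\cL_k)=\Omega(h_k\sqrt{T\ln N/N})$.

On the sum, the learner subtracts from each loss vector its smallest coordinate. Then \eqref{eq:small} applies with
\[
g=\sum_kg_k=O\bigl(P/\sqrt T\bigr),\qquad
M=\sum_k(g_k+h_k)=O\bigl(P\sqrt{N/(T\ln N)}\bigr).
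\]
Since $T\ge N\ln N$, the resulting bound is $O(P(N\ln N)^{1/4})$.
\end{proof}

\section{Proofs from Section~\ref{sec:lb}}\label{app:lb}

\subsection{Proof of Theorem~\ref{thm:tight}}

We use a discretization of the quadratic game of \citet{TW}. Let $N=T+1$, and let $u_1,\dots,u_N$ be equally spaced from $-1$ to $1$. Define
\[
\cL=\bigl\{(u_i^2/2-xu_i)_{i\in[N]}:|x|\le1\bigr\},
\qquad \cL_k=\alpha_k\cL .
\]
The space $\cL$ is convex, so it equals $\sum_k\cL_k$. It has rank two, and $\chi(\cL)\le3$ by Lemma~\ref{lem:chi}. Rounding a point of $[-1,1]$ to the grid changes its loss by at most $2/T$ in each round. We may therefore allow all $u\in[-1,1]$ as experts, at a cost of at most $2$ in each bound below.

Let $x_t$ be the parameter played in round $t$, and let $X_t=x_1+\dots+x_t$. The best total loss after $t$ rounds is $-F_t$, where $F_0=0$ and $F_t=X_t^2/(2t)$.

\paragraph{The conditional games.}
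In the game $(\cL_k\mid\cL_{-k})$ we have $x_t=a_t+b_t$, where the scalar $b_t$ is announced, $|b_t|\le1-\alpha_k$, and $|a_t|\le\alpha_k$. The learner plays $u=(X_{t-1}+b_t)/t\in[-1,1]$. Since $F_{t-1}\ge X_{t-1}u-(t-1)u^2/2$, her regret increases by
\[
\frac{u^2}2-x_tu+F_t-F_{t-1}
\le\frac{tu^2}2-X_tu+\frac{X_t^2}{2t}
=\frac{a_t^2}{2t}.
\]
Thus $R_T(\cL_k\mid\cL_{-k})\le\frac12\alpha_k^2(1+\ln T)+2$.

\paragraph{The sum.}
Fix $c>0$. Draw $x_{n+1}\in\{-1,1\}$ with conditional mean $X_n/(n+c)$. Then $\E X_{n+1}^2=(1+\frac2{n+c})\E X_n^2+1$, and induction gives $\E X_n^2=n(n+c)/(c+1)$. In round $n+1$, the learner's conditional expected loss is at least $-X_n^2/(2(n+c)^2)$. Her expected regret is therefore at least
\[
\frac{T+c}{2(c+1)}-\sum_{n=0}^{T-1}\frac n{2(c+1)(n+c)}
=\frac c{2(c+1)}\Bigl(1+\sum_{n=0}^{T-1}\frac1{n+c}\Bigr)
\ge\frac c{2(c+1)}\ln\frac Tc .
\]
Taking $c=\ln T$ completes the proof.\qed

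\subsection{Proof of Theorem~\ref{thm:additive}}

The adversary will reveal long random strings, one bit at a time. The strings are divided into blocks. Within a block, the learner can insure herself against either component of the loss, but not against both.

\paragraph{The construction.}
Fix integers $w\ge2$ and $n\ge1$, and put $T=nw^2$. A \emph{string} is a binary string of length at most $w^2$. We write $v\preceq y$ if $v$ is a prefix of $y$. For a nonempty string $v$, let $r(v)$ be its longest proper prefix whose length is divisible by $w$.

A \emph{label} is a pair $(y,c)$, where $c\in\{1,2\}$ and $y$ is a nonempty string whose length is divisible by $w$. The experts are all $n$-tuples of labels. A \emph{query} is a pair $(j,v)$, where $j\in[n]$ and $v$ is a nonempty string.

For $k\in\{1,2\}$, an expert whose $j$th label is $(y,c)$ has \emph{type-$k$ reward} $1$ on the query $(j,v)$ if
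\[
v\preceq y,\qquad\text{or}\qquad c=k\ \text{ and }\ r(v)=r(y).
\]
Otherwise the reward is $0$. The space $\cL_k$ has one vector for each query, whose entries are one minus the type-$k$ rewards. Counting queries shows that $\cL_1+\cL_2$ has rank at most $n2^{w^2+2}$.

The type-$c$ reward of $(y,c)$ is $1$ exactly when $v\preceq r(y)$ or $r(v)=r(y)$. Hence
\begin{equation}\label{eq:insure}
\text{the type-$c$ rewards of the label $(y,c)$ depend only on $r(y)$.}
\end{equation}

\paragraph{The sum has regret at least $T/2$.}
Draw independent uniform strings $y_1,\dots,y_n$ of length $w^2$. For each $j$ in turn, go through the nonempty prefixes $v$ of $y_j$ in order of length, and use the query $(j,v)$ in both components. The expert $((y_j,1))_{j\in[n]}$ earns reward $2$ in every round.

Now consider any expert, with $j$th label $(y,c)$. Its reward of type $k\ne c$ is $1$ only if $v\preceq y$. Given the past, this has probability at most $1/2$, because the last bit of $v$ is fresh. So the learner's expected reward is at most $3/2$ in each round, and $R_T(\cL_1+\cL_2)\ge T/2$.

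\paragraph{Policies for the conditional game.}
The two types play symmetric roles, so we consider only $(\cL_1\mid\cL_2)$. We use the method of \citet{BPS}: run exponential weights over a small family of policies, indexed by the rounds in which they update.

Represent the announcement in round $t$ by a probability distribution $\pi_t$ on queries, and the vector of $\cL_1$ by a query $q_t$. After the round, the learner samples a query $q'_t$ from $\pi_t$.

For each $j\in[n]$, a policy keeps a string $u_j$, initially empty, and a mode. It chooses its $j$th label as follows.
\begin{itemize}
\item In mode 1, it plays $(y,1)$, where $y$ extends $u_j$ by $w$ bits and maximizes $\pi_t\{(j,v):v\preceq y\}$. To \emph{advance} on a query $(j,v)$ with $|v|>|u_j|+w$, it replaces $u_j$ by the first $|u_j|+w$ bits of $v$. It may then switch to mode 2.
\item On entering mode 2, it fixes the target length $|u_j|+w$. From then on it plays $(y,2)$, where $y$ is $u_j$ padded with zeros to the target length. To \emph{advance} on a query $(j,v)$, where $v$ extends $u_j$ and does not exceed the target length, it replaces $u_j$ by $v$.
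\end{itemize}
A policy is specified by its $n$ initial modes and a list of at most $2nw$ distinct rounds after which it advances. For each listed round, it specifies whether to use $q_t$ or $q'_t$, and whether to switch mode. Instructions that cannot be carried out are ignored. The number $Q$ of policies satisfies
\[
Q\le2^n\sum_{i\le2nw}\binom Ti4^i\le2^n(2ew)^{2nw}.
\]

\paragraph{Some policy nearly matches the best expert.}
Fix the adversary's sequence and an expert $((y_j,c_j))_{j\in[n]}$. We construct a policy, depending on the samples, that maintains the following invariant for each $j$.
\begin{itemize}
\item In mode 1, $u_j\preceq r(y_j)$, and equality holds only if $c_j=1$.
\item In mode 2, $c_j=2$, $r(y_j)\preceq u_j\preceq y_j$, and the target length is $|y_j|$.
\end{itemize}
In mode 1, let $u_j^+$ be the prefix of $y_j$ of length $|u_j|+w$. Call $(j,v)$ \emph{revealing} if $u_j\ne r(y_j)$ and $v$ properly extends $u_j^+$. In mode 2, call $(j,v)$ revealing if $v\preceq y_j$ and $|v|>|u_j|$.

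Whenever $q_t$ or $q'_t$ is revealing, the policy advances on one revealing query. It enters mode 2 as soon as $u_j=r(y_j)$ and $c_j=2$, possibly at the start. This preserves the invariant. Each coordinate advances at most $w-1$ times in mode 1 and $w$ times in mode 2, so the policy belongs to our family.

We now compare rewards in coordinate $j$, beginning with mode 1. On a query that is not revealing, the reward of $(y_j,c_j)$, of either type, is at most that of $(u_j^+,1)$. Indeed, if $u_j=r(y_j)$, the two labels coincide. Otherwise $u_j^+\preceq r(y_j)$, so every string rewarded by $(y_j,c_j)$ either is a prefix of $u_j^+$ or properly extends it. The policy's label has the same type-1 rewards as $(u_j^+,1)$, by \eqref{eq:insure}. Its type-2 reward under $\pi_t$ is at least as large, by the choice of $y$.

In mode 2, the policy's label and $(y_j,2)$ have the same type-2 rewards, by \eqref{eq:insure}. The policy's type-1 reward can be smaller only on a revealing query.

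Summing over the coordinates, the policy falls behind the expert in round $t$ by at most
\[
\mathbb I\{q_t\text{ is revealing}\}+\pi_t\{\text{revealing queries}\}.
\]
This is at most twice the conditional probability that the policy advances after round $t$. There are at most $2nw$ advances, so its expected total shortfall is at most $4nw$.

\paragraph{Completing the proof.}
For rewards in $[0,2]$, exponential weights has regret at most $\sqrt{2T\ln Q}$ against all $Q$ policies \citep[Theorem 2.2]{CBL}. This holds for every outcome of the samples. Consequently,
\[
R_T(\cL_1\mid\cL_2)\le4nw+\sqrt{2T\ln Q}
=O\Bigl(T\sqrt{\frac{\ln w}w}\Bigr),
\]
and the same bound holds for $R_T(\cL_2\mid\cL_1)$.

Given $C$, choose $w$ so large that $C$ times the sum of these two bounds is at most $T/4$. This choice does not depend on $n$. For $d\ge2^{w^2+2}$, take $n=\lfloor d/2^{w^2+2}\rfloor$. Then the sum has rank at most $d$, and
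\[
R_T(\cL_1+\cL_2)-C\bigl(R_T(\cL_1\mid\cL_2)+R_T(\cL_2\mid\cL_1)\bigr)
\ge\frac{nw^2}4\ge\frac{w^2}{2^{w^2+5}}\,d .
\]
This proves the theorem.\qed

\end{document}
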